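\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E^\star}

\title{Tracking Stationary Points of Drifting Nonconvex Losses:\\
A Fourth-Root Law in High Dimension\\ and a Square-Root Law in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
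\maketitle

\begin{abstract}
An online optimizer should keep its decisions close to stationary as the loss
evolves. For general nonconvex losses, known guarantees concern only the best
decision or a time average. We study the error that can be guaranteed at every
sufficiently late decision. The losses are $L$-smooth on $\R^p$, have optimality
gap at most $\Delta$ at the origin, and change by at most $d\le\Delta/p$ per step
in the uniform norm. One function value is observed per step, and decisions
alternate with unscored probes. For every $p\ge14$, we prove that the minimax
asymptotic expected gradient norm is $\Theta((pL^2\Delta d)^{1/4})$, with
absolute constants. This is much larger than the known time-averaged error
$O(\sqrt{pLd})$ when the drift is small, and it is attained by restarting direct
search from scratch. For $d\le c\Delta/p^5$, the same law holds when the probes
are scored too. In low dimension the answer is different: the minimax error is
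$\Theta(\sqrt{Ld})$ for $p\le2$, is the same up to a polylogarithmic factor for
$p=3$, and is polynomially larger for every $p\ge4$. Finally, we identify when
exact tracking is possible under vanishing drift $d_t$. One parameter-free method
achieves it whenever $d_t=o(t^{-1/2})$, whereas for $p\ge14$ no method achieves it
for all losses with $d_t=O(t^{-1/2})$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A controller that optimizes a running system is judged by the input it applies
now. Consider the sequence of problems
\begin{equation}\label{eq:problem}
\min_{u\in\R^p}\ \Phi_t(u),\qquad t=0,1,2,\dots,
\end{equation}
where each $\Phi_t$ is $L$-smooth and possibly nonconvex, consecutive losses differ
by at most $d$, and a single function value is available per step. Robert and
Bianchin~\cite{RB} analyze a two-point direct-search method for
\eqref{eq:problem}. With a tuned probing radius, their bound shows that
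$\E\|\nabla\Phi_t(u_t)\|$ is $O(\sqrt{pLd})$ on average over a long horizon, and
hence at some time in that horizon.

Such a bound gives no guarantee at a prescribed time. An arbitrarily slow drift can
destroy the local minimum that a method is following, after which the method needs
a long descent to reach another one. A better method might use its probes to
prepare for this event. We ask how far such preparation can go: what is the smallest
achievable \emph{tracking error} $\limsup_t\E\|\nabla\Phi_t(u_t)\|$? The question
also tests a basic premise of online optimization, namely that information about
past losses makes the present loss easier to optimize.

\subsection{Related works}
The tracking error is a standard criterion in time-varying convex
optimization~\cite{MBD}. Tracking results for nonconvex problems follow a given
trajectory of solutions under local convexity conditions~\cite{TDBL,DLA}, which
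exclude the event described above. Without such conditions, the literature uses
cumulative criteria. These include the local regret of~\cite{HSZ}, for which
\cite{GZL} proves upper and lower bounds with one oracle call per step, and the
best-iterate bounds for direct search in~\cite{RB,RB2}. We are not aware of earlier
matching bounds on the tracking error for general smooth nonconvex losses.

For a static loss with gap $\Delta$, finding an $\varepsilon$-stationary point takes
$\Omega(L\Delta\varepsilon^{-2})$ queries in high dimension~\cite{CDHS}. This was
recently extended to fixed dimension: to $p\ge6$, up to logarithms, by Ou, Paudice,
and Wang~\cite{OPW}, and to $p\ge7$ by Zhou, Liu, and Suzuki~\cite{ZLS}. Xia and
Yuan~\cite{XY} obtain an additional factor $p$ for exact function values when $p$
grows with $\varepsilon^{-2}$. Static bounds do not answer our question. A
landscape of depth $\Delta$ takes about $\Delta/d$ steps to form, and a tracking
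algorithm can study it for that entire time, which far exceeds the static
complexity.

We borrow several ideas. Hiding a descending path goes back to Vavasis~\cite{Vav}.
Nested rooms with hidden exits, and averaging over a random breakpoint of the path,
are used in~\cite{OPW}; the latter device is related to Aaronson's argument for
local search~\cite{Aar}. Exact function values are reduced to linear measurements
in~\cite{XY}. Our new task is to build a landscape that stays hard at every stage
of its formation. Restarting is a classical response to
nonstationarity~\cite{BGZ}. Our low-dimensional method builds on gradient flow
trapping~\cite{BM,HZ}, with quadratic penalties as in the smooth variational
principle~\cite{BP}.

\subsection{Statement of contributions}
Let $\Delta$ bound the optimality gap of the origin at all times. As in~\cite{RB},
even steps are decisions and odd steps are unscored probes. We make three
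contributions.

First, for $p\ge14$ and $pd\le\Delta$, we show that the minimax tracking error is of
order $(pL^2\Delta d)^{1/4}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The
constants are absolute, and the lower bound covers all randomized algorithms with
exact function values. The optimal method discards its search state periodically.
Thus, in these dimensions, warm starts improve the worst case by at most a constant
factor. If $p^5d\le c\Delta$, the law also holds when every step is scored
(Theorem~\ref{thm:all}).

Second, we show that past information is very useful in low dimension. A
deterministic multiscale method has error $O(\sqrt{Ld})$ for $p\le2$, which is
optimal, and loses only a polylogarithmic factor for $p=3$
(Theorem~\ref{thm:low}). No such result is possible for any $p\ge4$
(Theorem~\ref{thm:lower}).

Third, for smooth losses that are bounded below and $p\ge14$, we show that
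$t^{-1/2}$ is the critical decay rate of the drift for exact tracking
(Theorem~\ref{thm:threshold}).

\subsection{Comparison with related methods}
Table~\ref{tab} collects the bounds. For $4\le p\le13$ we do not determine the
exponent of $d$; we show only that it lies between $1/4$ and $4/9$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Source & Criterion & Dimension & Upper bound & Lower bound\\
\midrule
\cite{RB} & time average & all $p$ & $\sqrt{pLd}$ & --\\
This work & tracking error & $p\le2$ & $\sqrt{Ld}$ & $\sqrt{Ld}$\\
This work & tracking error & $p=3$ & $\sqrt{Ld}\,\log^{3/2}(2+\Delta/d)$ & $\sqrt{Ld}$\\
This work & tracking error & $4\le p\le13$ & $(L^2\Delta d)^{1/4}$ & $\sqrt{Ld}\,(\Delta/d)^{1/18}$\\
This work & tracking error & $p\ge14$ & $(pL^2\Delta d)^{1/4}$ & $(pL^2\Delta d)^{1/4}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the expected gradient norm, up to absolute constants, for exact
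function values and $pd\le\Delta$.}
\label{tab}
\end{table}

\subsection{Paper organization and notation}
Section~\ref{sec:form} states the problem. Section~\ref{sec:upper} gives the upper
bounds valid in all dimensions, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:low} treats $p\le3$, and Section~\ref{sec:vanish} treats vanishing
drift. Section~\ref{sec:concl} concludes.

Norms are Euclidean or operator norms. A function is $L$-smooth if its gradient is
$L$-Lipschitz; its second derivatives are understood almost everywhere. We write
$(v)_+=\max\{v,0\}$. The letters $c,C$ denote positive absolute constants that may
change from line to line.

\section{Problem formulation}\label{sec:form}

Define the one-step drift $d_t:=\sup_u|\Phi_{t+1}(u)-\Phi_t(u)|$.

\begin{assumption}[Smoothness, drift, and gap]\label{as}
There are $L,\Delta,d>0$ such that, for every $t$, the loss $\Phi_t$ is $L$-smooth,
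$d_t\le d$, and $\Phi_t(0)-\inf\Phi_t\le\Delta$.
\end{assumption}

Theorem~\ref{thm:lower} shows that the gap bound cannot be dropped when $p\ge4$.

At time $t$ an algorithm selects $u_t$ and observes $\tilde\Phi_t(u_t)$. The point
$u_t$ is a measurable function of the earlier observations and a random seed. The
sequences $(\Phi_t)$ and $(\tilde\Phi_t)$ are fixed in advance. The oracle error is
$b_t:=\sup_u|\tilde\Phi_t(u)-\Phi_t(u)|$, and the oracle is \emph{exact} if
$b_t\equiv0$. The \emph{tracking error} of an algorithm is
\[
\limsup_{t\to\infty,\ t\text{ even}}\ \E\|\nabla\Phi_t(u_t)\|.
\]

\begin{problem}[Optimal tracking under bandit feedback]
Determine $\Err=\Err(p,L,\Delta,d)$, the infimum over algorithms of the worst-case
tracking error under Assumption~\ref{as} with an exact oracle.
\end{problem}

\section{Direct search with restarts}\label{sec:upper}

\subsection{Method description and tracking guarantees}
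Algorithm~\ref{alg:restart} runs the method of~\cite{RB} on the odd steps and
restarts it at the origin in every epoch. On the even steps it applies a point
found in the preceding epoch. An epoch with $n$ iterations lasts $4n$ steps.

\begin{algorithm}[ht]
\caption{Direct search with restarts}\label{alg:restart}
\begin{algorithmic}[1]
\Require Epoch sizes $n_1,n_2,\dots$ and a bounded distribution of probing radii
\State $\bar u\gets0$; at every even time, apply $u_t=\bar u$
\For{$k=1,2,\dots$}
\State $x_0\gets0$
\For{$i=0,\dots,n_k-1$}
\State Draw a radius $\delta$ and, independently, $v\sim\mathcal N(0,I_p/p)$
\State Probe $x_i$ and $x_i+\delta v$ at the next two odd times
\State Let $x_{i+1}$ be the one with the smaller observed value
\EndFor
\State $\bar u\gets x_i$, with $i$ uniform on $\{0,\dots,n_k-1\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One epoch]\label{lem:epoch}
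Let $\psi(g):=\E_\delta\big(\delta g/\sqrt{2\pi p}-L\delta^2/4\big)_+$. Suppose that
Assumption~\ref{as} and $b_t\le b$ hold during epochs $k$ and $k+1$. Then there is
$g_k\ge0$ such that, for every even $t$ in epoch $k+1$,
\[
\psi(g_k)\le\frac{\Delta}{n_k}+10d+2b,\qquad
\E\|\nabla\Phi_t(u_t)\|\le g_k+4\sqrt{L(n_k+n_{k+1})d}.
\]
\end{lemma}

\begin{proof}
For an $L$-smooth $f$ and fixed $x,\delta$, the proof of \cite[Theorem~3.1]{RB}
shows that
\[
\E_v\big(f(x)-f(x+\delta v)\big)_+\ge
\frac{\delta\|\nabla f(x)\|}{\sqrt{2\pi p}}-\frac{L\delta^2}{4}.
\]
(Integrate the descent inequality over $\langle\nabla f(x),v\rangle<0$.) Let $t_i$ be
the time of the first probe of iteration $i$, and let $f=\Phi_{t_i}$. The two
observations are within $b$ and $b+2d$ of the corresponding values of $f$. Hence
$f(x_{i+1})\le\min\{f(x_i),f(x_i+\delta v)\}+2b+2d$. Since $t_{i+1}=t_i+4$, the gaps
$e_i:=\Phi_{t_i}(x_i)-\inf\Phi_{t_i}$ satisfy
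\[
\E e_{i+1}\le\E e_i-\E\,\psi(\|\nabla\Phi_{t_i}(x_i)\|)+10d+2b .
\]
Let $g_k$ be the average of $\E\|\nabla\Phi_{t_i}(x_i)\|$ over $i<n_k$. Summing, and
using $e_0\le\Delta$ and the convexity of $\psi$, gives the first bound. The second
follows from Lemma~\ref{lem:grad}, because $t-t_i\le4(n_k+n_{k+1})$.
\end{proof}

\begin{theorem}[Tracking error of Algorithm~\ref{alg:restart}]\label{thm:upper}
Suppose that Assumption~\ref{as} holds, $pd\le\Delta$, and $b_t\le b$. Take
$n_k\equiv n:=\lceil\sqrt{p\Delta/d}\rceil$ and the constant radius
$\delta=2\sqrt{(\Delta/n+10d+2b)/L}$. Then, for every even $t$ after the first epoch,
\[
\E\|\nabla\Phi_t(u_t)\|\le C\big((pL^2\Delta d)^{1/4}+\sqrt{pLb}\big).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:epoch} gives the bound
$\sqrt{2\pi pL(\Delta/n+10d+2b)}+4\sqrt{2Lnd}$. Each of $pL\Delta/n$, $pLd$, and
$Lnd/2$ is at most $L\sqrt{p\Delta d}$.
\end{proof}

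The exponent $1/4$ comes from a balance. Finding an $\varepsilon$-stationary point
takes about $pL\Delta/\varepsilon^2$ steps, and the point remains valid for about
$\varepsilon^2/(Ld)$ steps.

\subsection{Scoring every step}
For small drift the probes need not be exempt from scoring. It suffices to space
them out at random when the gradient may be large.

\begin{theorem}[Tracking at even and odd times]\label{thm:all}
There are absolute constants $c,C$ such that, if Assumption~\ref{as} holds, the
oracle is exact, and $p^5d\le c\Delta$, then an algorithm depending only on
$p,L,\Delta,d$ satisfies
$\E\|\nabla\Phi_t(u_t)\|\le C(pL^2\Delta d)^{1/4}$ for all
$t\ge20\sqrt{p\Delta/d}$.
\end{theorem}

\begin{proof}
Put $\varepsilon=(pL^2\Delta d)^{1/4}$ and $K=L\Delta/\varepsilon^2=\sqrt{\Delta/(pd)}$.
Then $Ld=\varepsilon^2/(pK)$, and we choose $c$ so that $\sqrt K\ge1600p$.

Each epoch runs $x_{i+1}=x_i-g_i/L$ from $x_0=0$, where $g_i$ is the
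forward-difference gradient at $x_i$ with radius $\delta=\varepsilon/(10L\sqrt p)$.
The epoch ends and returns $x_i$ as soon as $\|g_i\|\le\varepsilon$. Each of the
$p+1$ probes of iteration $i$ is made at a uniformly random time in its own slot of
$m_i$ consecutive steps, where
\[
m_0=\lceil\sqrt K\rceil,\qquad m_{i+1}=\min\{m_0,\lceil\|g_i\|/\varepsilon\rceil\}.
\]
At all other times the algorithm applies the point returned by the preceding epoch.

The drift during an iteration is at most $D:=(p+1)m_0d\le4\varepsilon^2/(L\sqrt K)$.
So $g_i$ is within $\sqrt p\,(L\delta/2+2D/\delta)\le\varepsilon/10$ of the gradient
at the start of the iteration. If $\|g_i\|>\varepsilon$, the optimality gap of the
iterate therefore decreases by at least $0.4\|g_i\|^2/L-2D\ge\|g_i\|^2/(4L)$. Over
these iterations, $\sum_i\|g_i\|^2\le4K\varepsilon^2$. It follows that
$\|g_i\|\le2\varepsilon m_{i+1}$ and $\sum_im_i\le10K$, so an epoch lasts at most
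$20pK$ steps.

By Lemma~\ref{lem:grad}, the gradient at any point changes by at most $C\varepsilon$
over two epochs. Hence the returned point has gradient norm at most $C\varepsilon$
throughout the next epoch. The probes of iteration $i$ have gradient norm at most
$C\varepsilon m_i$. For $i=0$ this holds because
$\|\nabla\Phi_t(0)\|\le\sqrt{2L\Delta}$, and for $i\ge1$ because smoothness gives
the bound $2\|g_{i-1}\|+C\varepsilon$. Conditionally on the history before the slot
containing $t$, a probe occurs at time $t$ with probability $1/m_i$. The claim
follows.
\end{proof}

\section{Lower bounds on the tracking error}\label{sec:lower}

\subsection{Statement and reduction to hard families}
Write $q=p-1$ and $x=(z,y)\in\R\times\R^q$. We use the functions
\[
\eta(v)=\begin{cases}0,&v\le-1,\\ (v+1)^2/4,&|v|\le1,\\ v,&v\ge1,\end{cases}
\qquad
\rho_w(y)=\begin{cases}\|y\|^2/(2w),&\|y\|\le w,\\ \|y\|-w/2,&\|y\|\ge w,\end{cases}
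\]
and the \emph{background} $A_0(z,y):=z+2\eta(\rho_1(y)-z)$. Our losses deform $A_0$
slowly into a hard function $f_0$, which is completed at a deadline. In the next
definition, $s$ measures the deformation that remains, and $N$ is the number of
steps per unit of $s$.

\begin{definition}[Hard family]
Given constants $\Lambda,c_0>0$, a random family $(f_s)_{s\ge0}$ of functions on
$\R^p$ is \emph{$(K,N)$-hard} if the following conditions hold.
\begin{itemize}
\item[(H1)] Each $f_s$ is $\Lambda$-smooth, $f_s\ge-K$, and $f_s(0)-\inf f_s\le K$.
\item[(H2)] $|f_s-f_{s'}|\le\Lambda|s-s'|$ everywhere, and $f_s=A_0$ for $s\ge K$.
\item[(H3)] For any $i_0$, let a deterministic rule select $x_{i_0},\dots,x_1,x_0$
in this order, observing $f_{i/N}(x_i)$ after selecting $x_i$. Then
$\PP(\|\nabla f_0(x_0)\|<c_0)\le1/2$.
\end{itemize}
\end{definition}

\begin{proposition}[Existence of hard families]\label{prop:hard}
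There are absolute constants $\Lambda,c_0,c_1,K_0>0$ such that, for all $K\ge K_0$, a
$(K,N)$-hard family exists
\textup{(a)} for $p\ge14$ and $N=c_1pK$, and
\textup{(b)} for $p\ge4$ and $N=c_1K^{1/8}$.
\end{proposition}

The proposition is proved in Sections~\ref{sec:channel}--\ref{sec:four}. It yields
our main result.

\begin{theorem}[Lower bounds on the tracking error]\label{thm:lower}
The following bounds hold.
\begin{itemize}
\item[\textup{(a)}] If $p\ge14$ and $pd\le\Delta$, then
$c\,(pL^2\Delta d)^{1/4}\le\Err\le C\,(pL^2\Delta d)^{1/4}$.
\item[\textup{(b)}] If $p\ge4$ and $d\le\Delta$, then
$\Err\ge c\sqrt{Ld}\,(\Delta/d)^{1/18}$.
\item[\textup{(c)}] If $p\ge1$ and $d\le\Delta$, then $\Err\ge\sqrt{Ld}/4$.
\end{itemize}
\end{theorem}

\begin{proof}
Take independent $(K_j,N_j)$-hard families $f^{(j)}$. Choose increasing even
deadlines $T_j$ such that the intervals $[T_j-K_jN_j,\,T_j+K_jN_j]$ are disjoint
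subsets of $[0,\infty)$, and set
\begin{equation}\label{eq:episodes}
\Phi^\circ_t:=A_0+\sum_j\Big(f^{(j)}_{|t-T_j|/N_j}-A_0\Big),\qquad
\Phi_t(u):=v\,\Phi^\circ_t\Big(u\sqrt{L/(\Lambda v)}\Big),
\end{equation}
where $v>0$. Each $\Phi_t$ is $L$-smooth. On the $j$th interval the gap is at most
$vK_j$ and the drift is at most $v\Lambda/N_j$.

Fix an algorithm. Let $\pi_j$ be the probability, over its seed only, that
$\|\nabla\Phi_{T_j}(u_{T_j})\|\ge c_0\sqrt{Lv/\Lambda}$. Conditioning on the seed and
on the earlier families, (H3) gives $\E\pi_j\ge1/2$. Since $\pi_j\le1$, Fatou's lemma
gives $\E\limsup_j\pi_j\ge1/2$. Hence, for some realization of the losses,
\begin{equation}\label{eq:fatou}
\text{tracking error}\ \ge\ \tfrac12c_0\sqrt{Lv/\Lambda}.
\end{equation}

Now let $K_j\equiv K$, $N_j\equiv N$, and $v=\Delta/K$. Assumption~\ref{as} holds if
$KN\ge\Lambda\Delta/d$. By Proposition~\ref{prop:hard}, we may take
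$K=C\sqrt{\Delta/(pd)}$ in case~(a) and $K=C(\Delta/d)^{8/9}$ in case~(b).
Substituting into \eqref{eq:fatou} gives both lower bounds. The upper bound in~(a)
is Theorem~\ref{thm:upper}.

For (c), let $\theta$ be $\sqrt{L/d}$ times the first coordinate of $u$, and let
$\Phi_t(u)=\frac L4\|u\|^2+\frac d2\sigma_t\sin\theta$ with independent uniform signs
$\sigma_t$. Assumption~\ref{as} holds, and the first partial derivative is
$\frac12\sqrt{Ld}\,(\theta+\sigma_t\cos\theta)$. Since $|\theta|+|\cos\theta|\ge1$,
its magnitude at $u_t$ is at least $\frac12\sqrt{Ld}$ with probability at least
$1/2$. We conclude with Fatou's lemma as above.
\end{proof}

\subsection{Channels}\label{sec:channel}
The background $A_0$ is nonnegative, $4$-smooth, and nondecreasing in $\|y\|$. It
satisfies $A_0(0)=1/2$ and
\begin{equation}\label{eq:A0}
A_0(z,0)+z=2\eta(z),\qquad A_0=z\ \text{ if }z\ge\|y\|+1,\qquad
\|\nabla A_0\|\ge\tfrac1{\sqrt2}\ \text{ if }\|y\|\ge1 .
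\end{equation}
The last bound holds because the derivatives of $A_0$ in $z$ and in $\|y\|$ sum to
one there. The next lemma cuts a descending channel into an ambient function $A$,
along a curve $y=\gamma(z)$, so that small gradients occur only at the end of the
descent.

\begin{lemma}[Channel]\label{lem:channel}
Let $A$ be $C_1$-smooth, let $\gamma:\R\to\R^q$ be twice continuously
differentiable, and let $a_0,Z\in\R$. Put
\[
a(z):=A(z,\gamma(z))+z+a_0-2\eta(z-Z),\qquad r:=\|y-\gamma(z)\|.
\]
Suppose that $a\ge4$, $a$ is $C_1$-smooth, $\|\gamma'\|\le C_1$,
$\|\gamma''\|\sqrt a\le C_1$, and
\begin{itemize}
\item[\textup{(i)}] $\langle\nabla_yA,\,y-\gamma(z)\rangle\ge0$ in the
\emph{channel} $\{r^2<a\}$;
\item[\textup{(ii)}] $\|\nabla A\|\ge1/2$ wherever $r^2\ge a/4$.
\end{itemize}
Define $Q_0:=(a-r^2)_+^2/a$ and $Q_s:=s\,\eta(Q_0/s-2)$ for $s>0$. Then there are
$C_2,c_0>0$, depending only on $C_1$, such that:
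\begin{itemize}
\item[\textup{(a)}] $Q_s$ is $C_2$-smooth, $0\le Q_s\le a$, and
$|Q_s-Q_{s'}|\le2|s-s'|$. Moreover, $Q_s=0$ outside the channel and wherever
$a(z)\le s$.
\item[\textup{(b)}] Every point with $\|\nabla(A-Q_0)\|<c_0$ lies in the channel and
has $|z-Z|<1$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof constants may depend on $C_1$. A nonnegative $M$-smooth function $g$
satisfies $\|\nabla g\|^2\le2Mg$, so $|a'|\le C\sqrt a$. Let $G=a-r^2$. In the
channel, $0<G\le a$, $\|\nabla G\|\le C\sqrt a$, and $\|\nabla^2G\|\le C$.
Differentiating $G^2/a$ gives
\[
\|\nabla Q_0\|\le CG/\sqrt a,\qquad\|\nabla^2Q_0\|\le C.
\]
The gradient vanishes on the boundary of the channel, so $Q_0$ is $C$-smooth. Next,
$\nabla^2Q_s=\eta'\nabla^2Q_0+\eta''\nabla Q_0\nabla Q_0^\top/s$. Where $\eta''\ne0$
we have $Q_0\le3s$, hence $\|\nabla Q_0\|^2\le Cs$. Thus $Q_s$ is $C$-smooth. With
$v=Q_0/s$, we have $\partial_sQ_s=\eta(v-2)-v\eta'(v-2)\in[-2,0]$, and $Q_s=0$ if
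$v\le1$. This proves~(a).

Let $f=A-Q_0$. Outside the channel, $\|\nabla f\|\ge1/2$ by~(ii). Consider a point
of the channel with $|z-Z|\ge1$. Since $f(z,\gamma(z))=-z-a_0+2\eta(z-Z)$ has
derivative $\pm1$, we have $\|\nabla f(z,\gamma(z))\|\ge c$. Fix a small constant
$r_0>0$ and distinguish three cases.
\begin{itemize}
\item If $r\le r_0$, smoothness gives $\|\nabla f\|\ge c/2$.
\item If $r^2\ge a/4$ and $G\le r_0\sqrt a$, then (ii) gives
$\|\nabla f\|\ge1/2-Cr_0\ge1/4$.
\item Otherwise, by (i), the derivative of $f$ in the direction $(0,(y-\gamma(z))/r)$
is at least $4rG/a\ge2r_0$.
\end{itemize}
This proves (b).
\end{proof}

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. A \emph{transit} from $\xi$ to $\xi'$ is an interval
$[z_0,z_0+\ell)$ on which $\gamma=(1-\chi)\xi+\chi\xi'$, with $\chi$ evaluated at
$(z-z_0)/\ell$. At each point of a transit, one endpoint has weight at least $1/2$.
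We will use repeatedly that a uniform point of the unit ball of $\R^q$ lies in a
given ball of radius $\alpha$ with probability at most $\alpha^q$.

\subsection{Nested chambers: proof of Proposition~\ref{prop:hard}(a)}\label{sec:nested}
A deep channel is wide and has to be dug early, so it is easy to follow. We
therefore surround most of the channel by nested chambers with low floors.
Relative to the innermost floors the channel has bounded depth, and this part can be
dug just before the deadline. The deeper parts appear earlier, but they occupy too
little room to be found in time.

\medskip\noindent\textbf{Step 1: scales.}
Let $\ell_0$ be a large constant. For $k=1,\dots,m$, put
\[
S_k=2^{-k}\ell_{k-1},\qquad \ell_k=n_k\ell_{k-1}+10(n_k+3)S_k,
\]
where $n_k=\lceil\ell_{k-1}^{1/4}\rceil$ for $k<m$, and $n_m$ is an integer with
$2\le n_m\le\lceil\ell_{m-1}^{1/4}\rceil$. Set $S_0=0$ and $\ell_{m+1}=\ell_m$. With
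constants independent of $\ell_0$,
\[
2\ell_{k-1}\le\ell_k\le C\ell_{k-1}^{5/4},\qquad S_k\ge c\,2^{-k}\ell_k^{4/5}
\quad(k\le m),\qquad \ell_k\ge\ell_{k-1}^{5/4}\quad(k<m).
\]
In particular $S_{k-1}/S_k\le2\ell_{k-1}^{-1/5}$, and
\[
\alpha_k:=\frac{4S_{k-1}+2\sqrt{3\ell_k}}{S_k}\le C2^k\ell_k^{-4/25},\qquad
\beta_k:=\frac{2\sqrt{3\ell_{k+1}}}{S_k}\le C2^k\ell_k^{-7/40}.
\]
Hence $\ell_k^2\alpha_k^{13}\le C^k\ell_k^{-2/25}$ and
$\ell_k\ell_{k+1}\beta_k^{13}\le C^k\ell_k^{-1/40}$. Since
$\ell_k\ge\ell_0^{(5/4)^{k-1}}$, we can fix $\ell_0$, independently of $m$ and $p$,
so that these terms sum to at most one and $\alpha_k,\beta_k\le1/10$. Then, for all
$q\ge13$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^m\big(\ell_k^2\alpha_k^q+\ell_k\ell_{k+1}\beta_k^q\big)\le10^{13-q}\le\frac{13}q .
\end{equation}
Consecutive possible values of $\ell_m$ have bounded ratios. For $K\ge K_0$ we can
therefore choose $m$ and $n_m$ with $cK\le\ell_m\le K/10$. Since
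$\ell_k\le n_k\ell_{k-1}(1+25\cdot2^{-k})$, we also have
\begin{equation}\label{eq:leaves}
I:=n_1\cdots n_m\ge cK .
\end{equation}

\medskip\noindent\textbf{Step 2: the random curve.}
A \emph{block} $B$ of level $k$ is an interval $[z_B,z_B+\ell_k)$ together with an
\emph{axis} $\xi_B\in\R^q$. A block of level $0$ is a \emph{leaf}, and $\gamma=\xi_B$
on it. A block of level $k\ge1$ consists of the following pieces, from left to right:
\begin{itemize}
\item an \emph{entrance}, on which $\gamma=\xi_B$;
\item for $i=1,\dots,n_k$, a transit from the current value of $\gamma$ to
$\xi_B+S_k\omega_i$, followed by a \emph{child} block of level $k-1$ with that axis;
\item a transit to $\xi_B+S_k\omega_{n_k+1}$, followed by an \emph{exit}, on which
$\gamma$ is constant.
\end{itemize}
The entrance, the transits, and the exit have length $10S_k$ each. Every transit has
its own \emph{offset} $\omega_i$, and all offsets are independent and uniform in the
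unit ball of $\R^q$. The top block is $[0,\ell_m)$, has level $m$, and has axis $0$.
We extend $\gamma$ by constants outside it. There are $I$ leaves. On a block of
level $k\ge1$ we have $\|\gamma-\xi_B\|\le S_k+S_{k-1}+\dots\le2S_k$.

\medskip\noindent\textbf{Step 3: the chambers.}
For a block $B$ of level $k\ge1$, let $a_B(z):=\ell_k+2(z-z_B)$, which lies in
$[\ell_k,3\ell_k]$ on $B$. If $1\le k<m$ and $B^+$ is the parent of $B$, then
$H_B:=a_{B^+}-a_B$ is a constant in $(0,3\ell_{k+1}]$. With $w_k=\sqrt{\ell_k}/2$,
define the \emph{chamber}
\[
P_B(z,y):=H_B\;
\chi\Big(\frac{z-z_B-\rho_{w_k}(y-\xi_B)}{S_k}\Big)\,
\chi\Big(4-\frac{\|y-\xi_B\|}{S_k}\Big)\,
\chi\Big(\frac{z_B+\ell_k-z}{S_k}\Big).
\]
Let $A:=A_0-\sum_BP_B$, where the sum runs over the levels $1\le k<m$.

The function $P_B$ vanishes unless $z\in B$ and $\|y-\xi_B\|\le4S_k$, and it is
nonincreasing in $\|y-\xi_B\|$. To the right of the entrance, its first $\chi$-factor
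equals one on this region. There $P_B$ is nonincreasing in $z$, and it does not depend
on $y$ as long as $\|y-\xi_B\|\le3S_k$. For such $y$ it equals $H_B$ between the
entrance and the exit. The chambers of all descendants of $B$ lie in this last
region, because $4S_{k-1}\le S_k$. Similarly, all chambers lie in
$\{z\ge10S_m,\ \|y\|\le3S_m\}$, where $A_0=z$.

We verify the hypotheses of Lemma~\ref{lem:channel} with $a_0=Z=\ell_m$. First,
\[
\|\nabla^2P_B\|\le C\ell_{k+1}\big(S_k^{-2}+(S_kw_k)^{-1}\big)\le C4^k\ell_k^{-1/20}.
\]
Blocks of equal level are disjoint, so $A$ is $C$-smooth. Next, by \eqref{eq:A0},
\[
a(z)=\ell_m+2\eta(z)-2\eta(z-\ell_m)
-\sum_BH_B\,\chi\Big(\frac{z-z_B}{S_k}\Big)\chi\Big(\frac{z_B+\ell_k-z}{S_k}\Big),
\]
where $k$ denotes the level of $B$. This function is deterministic and $C$-smooth.
The constants $H_B$ telescope, which gives the following facts.
\begin{itemize}
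\item On the transits of a block $B$ of level $k$, and on its leaves if $k=1$, we
have $a=a_B\in[\ell_k,3\ell_k]$.
\item On the entrance and exit of a block of level $k$, we have
$a\in[\ell_k,3\ell_{k+1}]$.
\item Outside the top block, we have $a\in[\ell_m,3\ell_m]$.
\end{itemize}
Thus $a\ge4$, and $a\le3\ell_{k+1}$ on every block of level $k\ge0$. For $k\ge1$
this gives $\sqrt a\le S_k$, so the channel over $B$ lies in
$\|y-\xi_B\|\le3S_k$. On a transit of $B$ we have $\|\gamma'\|\le C$ and
$\|\gamma''\|\le C/S_k\le C/\sqrt a$.

\emph{Condition (i).} If $z<10S_m$, then $A=A_0$ and $\gamma=0$, so (i) holds. If $z$
is in the entrance of a block $B$ of level $k<m$, then $\gamma=\xi_B$, and $A$ equals
$z-P_B$ plus a constant for $\|y-\xi_B\|\le4S_k$. Again (i) holds. For all other $z$,
we have $\nabla_yA=0$ in the channel.

\emph{Condition (ii).} Let $r\ge\sqrt a/2\ge1$. If $z<10S_m$ or $\|y\|>3S_m$, then
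$A=A_0$ and $\|y\|\ge1$, so \eqref{eq:A0} applies. Otherwise $A_0=z$. Suppose that
$z$ is in the entrance of a block $B$ of level $k<m$ and $\|y-\xi_B\|\le4S_k$. Then
$r=\|y-\xi_B\|\ge w_k$, so $\partial_z+\partial_r$ annihilates the first
$\chi$-factor of $P_B$. Hence $(\partial_z+\partial_r)A\ge1$. In the remaining case,
$\partial_zP_B\le0$ for all $B$, and so $\partial_zA\ge1$.

\medskip\noindent\textbf{Step 4: the family.}
Let $\mu_k(s):=\min\{1,(2-2s/\ell_{k+1})_+\}$, and define
\[
f_s:=A_0-\sum_B\mu_k(s)P_B-Q_s .
\]
These functions are $C$-smooth and satisfy $A_0-9\ell_m\le f_s\le A_0$, which gives
(H1). The weight $\mu_k$ varies only on $[\ell_{k+1}/2,\ell_{k+1}]$, and these
intervals do not overlap for $1\le k<m$. Hence $|f_s-f_{s'}|\le(6+2)|s-s'|$. Also
$f_s=A_0$ for $s\ge3\ell_m$. This gives (H2).

It remains to prove (H3). Fix a rule, and say that it \emph{succeeds} if
$\|\nabla f_0(x_0)\|<c_0$. We regard $x_0$ as a last query, with $s=0$. By
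Lemma~\ref{lem:channel}, a successful $x_0$ lies in the channel and has
$|z-\ell_m|<1$.

\medskip\noindent\textbf{Step 5: the cost of passing one leaf.}
A \emph{cut} is a transit that leads to a leaf. Fix a cut $\tau$ with offset
$\omega^*$, and condition on the offsets of all transits to its left. Call a block
\emph{open} if it contains $\tau$. The axes of the open blocks are now known. For $z$
to the right of $\tau$, the \emph{default value} of $f_s$ is
$A_0-\sum_{B\text{ open}}\mu_k(s)P_B$, which is also known. A query to the right of
$\tau$ is a \emph{hit} if its true value differs from the default value. A
successful last query is a hit.

We assign to a query $(s,z,y)$ a \emph{load} $\lambda_\tau(s,z)$. It is zero to the
left of $\tau$, and is otherwise defined as follows.
\begin{itemize}
\item[(L1)] If $z$ is in $\tau$, in its leaf, or in the next transit, then
$\lambda_\tau=\frac{10}q\one_{\{s<3\ell_1\}}$.
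\item[(L2)] If $z$ is in the exit of an open block of level $k$, or in the transit
following that block (for $k=m$, the half-line following it), then
$\lambda_\tau=\beta_k^q\one_{\{s<3\ell_{k+1}\}}$.
\item[(L3)] For any other $z$, let $k$ be the level of the smallest open block
containing $z$. Then $\lambda_\tau=\alpha_k^q\one_{\{s<3\ell_k\}}$.
\end{itemize}
When the indicator is zero, $Q_s$ and the weights of all non-open chambers over $z$
vanish. So a query with zero load is not a hit, and its value is known. Let
$\Gamma_\tau$ be the total load of all queries. We claim that
\begin{equation}\label{eq:cut}
\PP\big(\text{success and }\Gamma_\tau\le1/20\big)\le1/10 .
\end{equation}

Consider a \emph{simulated run}, in which queries to the right of $\tau$ receive
default values and all other queries receive true values. Stop it just before its
total load would exceed $1/20$. The true and simulated runs select the same queries
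up to and including the first hit. It therefore suffices to show that the stopped
simulated run contains a hit with probability at most $1/10$.

Reveal $\|\omega^*\|$. The value of a query in $\tau$ depends on $\omega^*$ only
through $\|y-\gamma(z)\|^2$, so it is determined by one linear measurement
$\langle v,\omega^*\rangle$, where $v$ is known. We reveal this measurement whenever
the query has positive load. There are at most $q/200$ measurements. Let $V$ be the
span of the vectors $v$ measured so far. By rotational invariance and induction,
given everything revealed, the component of $\omega^*$ in $V^\perp$ is uniform on a
sphere of known radius. The offsets to the right of $\tau$ remain independent and
uniform.

Orthonormalize the measured vectors and pad them to exactly $\lfloor q/200\rfloor$
vectors. By the same invariance, the corresponding coordinates of $\omega^*$ have
the joint law of its first $\lfloor q/200\rfloor$ coordinates. The sum of their
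squares has mean at most $1/200$, so it exceeds $1/8$ with probability at most
$0.04$. Also $\PP(\|\omega^*\|<1/2)=2^{-q}$. Hence, outside an event of probability
at most $1/20$, the radius of the sphere stays above $1/3$ throughout the run.

While the radius exceeds $1/3$, the conditional probability that the next query is a
hit is at most its load. We check the three cases.

In case (L3), $z$ lies in a non-open child $B'$ of the open block of level $k$, or in
the transit following such a child. In $B'$, a hit requires
$\|y-\xi_{B'}\|\le\alpha_kS_k$. In the transit, it requires
$\|y-\gamma(z)\|\le\sqrt{3\ell_k}$. The axis $\xi_{B'}$ and each endpoint of the
transit contain a term $S_k\omega$, where $\omega$ is an offset to the right of
$\tau$. For the transit, choose the endpoint of weight at least $1/2$. Conditionally
on all other offsets, a hit confines $\omega$ to a ball of radius $\alpha_k$.

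In case (L2), a hit requires $\|y-\gamma(z)\|\le\sqrt{3\ell_{k+1}}$. The point
$\gamma(z)$ contains, with coefficient at least $S_k/2$, either the last offset of
the open block or the offset of the following transit. Both are to the right of
$\tau$, and a hit confines that offset to a ball of radius $\beta_k$.

In case (L1), a hit confines either the next offset or $\omega^*$ to a ball of radius
$\alpha_1\le1/10$, conditionally on the other one. For the next offset, the
probability is at most $10^{-q}\le10/q$. For $\omega^*$, the ball meets the sphere in
a set whose diameter is smaller than the radius of the sphere. After normalization,
this set lies in a cap $\{w:\langle w,e\rangle\ge1/2\}$ with $\|e\|=1$. By Chebyshev's
inequality, the cap has probability at most $4/\dim V^\perp\le10/q$.

The loads of the stopped run sum to at most $1/20$. Adding the exceptional
probability $1/20$ proves \eqref{eq:cut}.

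\medskip\noindent\textbf{Step 6: averaging over cuts.}
By \eqref{eq:cut} and Markov's inequality,
$\PP(\text{success})\le1/10+20\,\E\Gamma_\tau$ for each of the $I$ cuts. A given $z$
falls under (L1) for at most two cuts. For each $k$, it falls under (L2) for at most
$\ell_k$ cuts and under (L3) for at most $\ell_k$ cuts. Indeed, $z$ determines the
open block of level $k$ in question, and that block has at most $\ell_k$ leaves.
Thus
\[
\sum_\tau\lambda_\tau(s,z)\le\frac{20}q\one_{\{s<3\ell_1\}}
+\sum_{k=1}^m\ell_k\Big(\alpha_k^q\one_{\{s<3\ell_k\}}+\beta_k^q\one_{\{s<3\ell_{k+1}\}}\Big).
\]
For $N,\ell\ge1$, at most $4N\ell$ queries have $s=i/N<3\ell$, however large $i_0$
is. By \eqref{eq:sum}, \eqref{eq:leaves}, and $\ell_1\le C$, every run satisfies
\[
\frac1I\sum_\tau\Gamma_\tau\le\frac{4N}I\cdot\frac{20\ell_1+13}q\le\frac{CN}{pK}.
\]
Take $N=c_1pK$ with $c_1$ small, and then $K_0$ large enough that $N\ge1$. The
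probability of success is at most $1/2$, which proves (H3). \qed

\subsection{Dimension four and above: proof of Proposition~\ref{prop:hard}(b)}\label{sec:four}
Here no chambers are needed. Let $R=K/10$, $s_0=C'N^2$, and $n=\lceil s_0N\rceil$,
where $C'\ge100$ is a large constant. For $N=c_1K^{1/8}$ and $K_0$ large, we have
$N\ge1$ and $n\le\sqrt R$. Define
\[
\gamma(z)=\frac z4\,\chi\Big(\frac z{16}-1\Big)\theta+\zeta(z),
\]
where $\theta$ is uniform in the unit ball of $\R^q$. The curve $\zeta$ is zero for
$z\le R$, makes $n$ consecutive transits of length $R/n$, and is constant for
$z\ge2R$. The transits end at points that are uniform in the ball of radius $R/(4n)$
and independent of each other and of $\theta$.

Apply Lemma~\ref{lem:channel} with $A=A_0$, $a_0=4$, and $Z=3R$. We have $\gamma=0$
for $z\le16$ and $\|\gamma\|\le z/2$ for $z\ge16$. Hence
$a=4+2\eta(z)-2\eta(z-Z)\in[4,4+6R]$. For $z\ge16$, the channel lies in
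$\|y\|\le z/2+\sqrt{4+2z}\le z-1$, where $A_0=z$. Conditions (i) and (ii) now follow
from \eqref{eq:A0} and the monotonicity of $A_0$ in $\|y\|$. Also $\|\gamma'\|\le C$.
The second derivative of the first term of $\gamma$ is supported in $[16,32]$, and
$\|\zeta''\|\le Cn/R$, so $\|\gamma''\|\sqrt a\le C$. The family $f_s:=A_0-Q_s$
therefore satisfies (H1) and (H2).

For (H3), simulate the rule as follows. A query with $s\ge s_0$ receives the value of
$A_0$. There are at most $n$ remaining queries, including $x_0$. The $j$th of them
receives the value of $A_0$ if it lies to the right of the $j$th transit, and its
true value otherwise. By Lemma~\ref{lem:channel}(b), the true run can succeed only if
some simulated answer is wrong.

The simulated queries with $s\ge s_0$ are deterministic. A wrong answer to one of
them requires $a(z)>s$, hence $z\ge s/3\ge32$, and also
$\|y-\gamma(z)\|\le\sqrt{4+2z}$. Given $\zeta$, this confines $\theta$ to a ball of
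radius $C/\sqrt s$. Since $q\ge3$, the total probability is at most
\[
C\sum_{i\ge s_0N}(i/N)^{-3/2}\le CN/\sqrt{s_0}\le1/4
\]
for $C'$ large.

The $j$th remaining query depends only on $\theta$ and on the first $j-1$ endpoints.
To the right of the $j$th transit, $\zeta(z)$ gives weight at least $1/2$ to an
endpoint of index at least $j$. A wrong answer thus has probability at most
$(Cn/\sqrt R)^3$. The sum over $j$ is at most
$Cn^4R^{-3/2}\le CN^{12}K^{-3/2}\le1/4$ for $c_1$ small. \qed

\begin{remark}[Gradient oracles]
Suppose that the oracle also returns gradients. In Section~\ref{sec:nested}, count a
difference in the gradient as a hit too, and replace $10/q$ by $1$ in (L1). The
stopped run then makes no measurement, and the proof gives a hard family with
$N=c_1K$. For $p\ge14$ and $d\le\Delta$, the minimax error is therefore still at least
$c(L^2\Delta d)^{1/4}$.
\end{remark}

\begin{remark}[Feedback optimization]
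Formula \eqref{eq:episodes} defines $\Phi_w$ for real $w$. With constant $K_j$ and
$N_j$, the map $(x,w)\mapsto\Phi_w(x)$ is Lipschitz. Hence
Theorem~\ref{thm:lower}(a)--(b) also limits the equilibrium-selection controllers of
\cite[Section~4]{RB}. It does so already for the plant $x_{t+1}=u_t$,
$y_{t+1}=\Phi_{w_t}(x_{t+1})$, with terminal cost $\Psi(u,y)=y$ and the scalar ramp
disturbance $w_t=t$.
\end{remark}

\section{Multiscale direct search in dimension at most three}\label{sec:low}

A certificate that a box of side $r$ contains an approximate stationary point
survives a drift of order $r$. Checking the walls of the box takes about
$r^{(p-1)/2}$ values. For $p\le3$, this suggests keeping certificates at all scales
and refreshing each one at its own rate.

Let $J\ge1$ be the least integer with $16^J(d+b)\ge\Delta$. Put $(\kappa,M)=(32,1)$
if $p\le2$, and $(\kappa,M)=(16,J)$ if $p=3$. Let $h=b+3C_3Md$, where $C_3\ge1$ is an
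absolute constant fixed below. Rescale values and inputs so that $L=h=1$, and set
\[
h_j=16^j,\qquad\delta_j=4^j,\qquad r_j=\kappa^j\qquad(0\le j\le J).
\]
A \emph{record} of level $j$ is a triple $(x_j,X_j,V_j)$, consisting of a point, a box
that contains it, and a quadratic penalty. Level $J$ has the fixed record $x_J=0$,
$X_J=[-r_J,r_J]^p$, $V_J(u)=4h_J\|u\|^2/r_J^2$. Each level $j<J$ repeats
Algorithm~\ref{alg:multi} without pause as soon as a record of level $j+1$ exists.
The $i$th odd time step is assigned to level $j$ if $i\equiv2^j\pmod{2^{j+1}}$ when
$p\le2$, and if $i\equiv j\pmod J$ when $p=3$. At even times, the method applies the
point $x_0$ of the latest record of level $0$.

\begin{algorithm}[ht]
\caption{One round of level $j$}\label{alg:multi}
\begin{algorithmic}[1]
\State Copy the latest record $(x_{j+1},X_{j+1},V_{j+1})$ of level $j+1$
\State Probe $x_{j+1}$ and all points of $X_{j+1}\cap\delta_j\Z^p$ that have a
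coordinate in $r_j\Z$
\State Let $x_j$ minimize the observed value plus $V_{j+1}$ over the probed points
\State Choose a cell of the grid $r_j\Z^p$ containing $x_j$, and let $Y$ be the
concentric cube of side $3r_j$
\State Output $x_j$, \ $X_j=X_{j+1}\cap Y$, \ and
$V_j(u)=V_{j+1}(u)+4h_j\|u-x_j\|^2/r_j^2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tracking error for $p\le3$]\label{thm:low}
Suppose that Assumption~\ref{as} holds and $b_t\le b$. At every even time after the
first record of level $0$ is produced, the deterministic method above satisfies
\[
\|\nabla\Phi_t(u_t)\|\le C\sqrt{L(d+b)}\cdot
\begin{cases}1,&p\le2,\\ \log^{3/2}\big(2+\frac{\Delta}{d+b}\big),&p=3.\end{cases}
\]
\end{theorem}

\begin{proof}
By induction, $X_j$ has corners in $r_j\Z^p$ and sides at most $3r_j$. A round of
level $j$ thus makes at most $C(r_j/\delta_j)^{p-1}$ probes. This is at most $C8^j$
for $p\le2$ and $C16^j$ for $p=3$. Given the assignment of time steps, a round lasts
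at most $W_j:=C_3M16^j$ steps, for a suitable absolute constant $C_3$.

Fix an even $t$ and put $f=\Phi_t$. Consider the record of level $0$ in use at time
$t$, the record of level $1$ that it copied, and so on. At any moment, the latest
completed round of level $j$ began at most $2W_j$ steps earlier. Hence the probes of
level $j$ in this chain were made at most $2\sum_{i\le j}W_i\le3W_j$ steps before $t$.
By the choice of $h$, they report the values of $f$ with error at most
$b+3W_jd\le h_j$.

Let $F_j=f+V_j$. We show by downward induction that
\begin{equation}\label{eq:trap}
F_j(u)\ge F_j(x_j)+h_j\qquad\text{for all }u\in\partial X_j .
\end{equation}
For $j=J$, this holds because $f\ge f(0)-h_J$ and $V_J\ge4h_J$ on $\partial X_J$.
Assume \eqref{eq:trap} for $j+1$. Every probed point $v$ satisfies
$F_{j+1}(v)\ge F_{j+1}(x_j)-2h_j$, and $F_j(x_j)=F_{j+1}(x_j)$. Let $u\in\partial X_j$.

If $u\in\partial X_{j+1}$, then
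$F_j(u)\ge F_{j+1}(x_{j+1})+16h_j\ge F_j(x_j)+14h_j$.

Otherwise $u\in\partial Y$, so $u$ has a coordinate in $r_j\Z$ and
$\|u-x_j\|\ge r_j$. Round each other coordinate of $u$ at random to an adjacent
multiple of $\delta_j$, preserving its mean. The result $v$ is a probed point, and
$\E\|v-u\|^2\le(p-1)\delta_j^2/4\le h_j/2$. The function $F_{j+1}$ is $2$-smooth,
because $8\sum_{i\ge1}h_i/r_i^2\le1$. Therefore $\E F_{j+1}(v)\le F_{j+1}(u)+h_j/2$,
and
\[
F_j(u)\ge F_{j+1}(u)+4h_j\ge F_j(x_j)-2h_j-h_j/2+4h_j\ge F_j(x_j)+h_j .
\]
This proves \eqref{eq:trap}.

By \eqref{eq:trap}, a minimizer $u^*$ of $F_0$ over $X_0$ is an interior point, so
$\nabla f(u^*)=-\nabla V_0(u^*)$. Both $u^*$ and $x_j$ lie in $X_j$, which has
diameter at most $3\sqrt p\,r_j$. Hence
\[
\|\nabla f(x_0)\|\le3\sqrt p+24\sqrt p\sum_{j=0}^J\frac{h_j}{r_j}\le CM .
\]
In the original units, the bound is $CM\sqrt{Lh}\le CM^{3/2}\sqrt{L(d+b)}$.
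\end{proof}

Together with Theorem~\ref{thm:lower}, this gives $\Err=\Theta(\sqrt{Ld})$ for
$p\le2$ and $d\le\Delta$. It also shows that three is the largest dimension in which
the rate $\sqrt{Ld}$ can be attained up to polylogarithmic factors.

\section{Application to vanishing drift}\label{sec:vanish}

We now drop the gap bound and return to the standing assumption of~\cite{RB}: the
losses are $L$-smooth and have a common lower bound. If the cumulative drift and
oracle error up to time $T$ are $o(\sqrt T)$, it is shown in \cite[Section~3.3]{RB}
that the smallest expected gradient norm along the trajectory tends to zero. The
next result determines when the entire sequence of decisions can become stationary.

\begin{theorem}[Threshold for exact tracking]\label{thm:threshold}
Consider $L$-smooth losses with a common lower bound.
\begin{itemize}
\item[\textup{(a)}] Let $p\ge1$. Algorithm~\ref{alg:restart}, with $n_k=k$ and radii
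uniform on $(0,1)$, has tracking error zero whenever $\sqrt t\,d_t\to0$ and $b_t\to0$.
\item[\textup{(b)}] Let $p\ge14$ and $\bar d>0$. For every algorithm there is a
sequence of such losses, with $d_t\le\bar d/\sqrt{t+1}$ and an exact oracle, on which
the tracking error is at least $c\,p^{1/4}\sqrt{L\bar d}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Epochs $k$ and $k+1$ occupy times of order $k^2$. During them, $d_t=o(1/k)$ and
$b_t=o(1)$. Summing the drift shows that the gap at the origin is $o(k)$.
Lemma~\ref{lem:epoch} gives $\psi(g_k)\to0$. The function $\psi$ is nondecreasing and
is positive on $(0,\infty)$, so $g_k\to0$. Also $\sqrt{Lkd_t}\to0$, and the claim
follows.

(b) In \eqref{eq:episodes}, take $T_j=4^j$, $K_j=2^j/\sqrt{2c_1p}$, and
$N_j=c_1pK_j$, for all $j\ge1$ with $K_j\ge K_0$. Then $K_jN_j=T_j/2$, so the intervals
are disjoint. The sequence $\Phi^\circ_t$ has drift at most $C/\sqrt{p(t+1)}$ and
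satisfies $\Phi^\circ_t\ge-C\sqrt{t/p}$. Adding the known constant $C\sqrt{t/p}$ makes
it nonnegative. This preserves the order of the drift bound and gives the algorithm no
information. Now take $v=c\,\bar d\sqrt p$ and apply \eqref{eq:fatou}.
\end{proof}

For nonincreasing $d_t$, the condition $\sqrt t\,d_t\to0$ is equivalent to a
cumulative drift of $o(\sqrt T)$. The $\sqrt T$ scale arises in~\cite{RB} from one
particular probing schedule. For $p\ge14$, Theorem~\ref{thm:threshold} shows that it
is also the limit of exact tracking for every algorithm.

\section{Conclusions}\label{sec:concl}

We determined the optimal tracking error for smooth nonconvex losses with bounded gap
and drift, up to absolute constants, for $p\le2$ and for $p\ge14$. In the first range,
every decision can be as accurate as the known time-averaged guarantee. In the second,
the error scales with the fourth root of the drift, and restarting is optimal. Open
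questions include the exponent for $4\le p\le13$, the need for a logarithmic factor
when $p=3$, and the sharp dependence on the oracle error. Our low-dimensional method
relies on unscored probes, and we do not know the optimal rate for $p\le3$ when all
steps are scored.

\appendix
\section{Auxiliary results}

\begin{lemma}[Drift of gradients]\label{lem:grad}
If $f$ and $g$ are $L$-smooth on $\R^p$ and $|f-g|\le D$ everywhere, then
$\|\nabla f-\nabla g\|\le2\sqrt{LD}$ everywhere.
\end{lemma}

\begin{proof}
The function $\varphi=f-g$ is $2L$-smooth. For a unit vector $e$ and $r>0$,
\[
2D\ge\varphi(x+re)-\varphi(x-re)\ge2r\langle\nabla\varphi(x),e\rangle-2Lr^2 .
\]
Hence $\|\nabla\varphi(x)\|\le D/r+Lr$. Optimize over $r$.
\end{proof}

\end{document}
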